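# A square-root law for rational approximation of reversible master equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contour integral and rational Krylov methods replace the matrix exponential by a rational function, at the price of one linear solve per pole. We ask how many poles a master equation needs for error $\epsilon\le1/3$ in the 1-norm. Isomerisation of $N$ molecules, with unit rate constants and at a fixed time, needs at least a constant multiple of $\sqrt{N\log(1/\epsilon)}$ poles, wherever they are placed, if $N$ is large and $\epsilon\ge e^{-N}$. Conversely, $O(\sqrt{N\log(1/\epsilon)}+\log(1/\epsilon))$ fixed poles serve every reversible master equation with constant rates on $N+1$ states, however stiff. When $\log N\ll\log(1/\epsilon)\ll N$, the least degree of a single rational function that serves all these equations is asymptotic to $\pi^{-1}\log(1+\sqrt2)\sqrt{2N\log(1/\epsilon)}$.

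**AMS:** 41A20, 60J28, 65F60, 65R10, 92C40

## 1 Introduction

In 1969, Cody, Meinardus and Varga showed that rational functions approximate $e^z$ on the whole negative axis with geometric accuracy [4]. Gonchar and Rakhmanov later proved that the best error of degree $n$ is $(9.289\ldots)^{-n+o(n)}$ [7]. The exponential of a symmetric negative semidefinite matrix therefore costs $O(\log(1/\epsilon))$ linear solves for error $\epsilon$ in the 2-norm, whatever its size. Quadrature of a contour integral achieves the same order [16].

Master equations can behave differently even when their eigenvalues are real. Iserles and MacNamara [10] computed very large pseudospectra for isomerisation. They proposed that such pseudospectra be bounded analytically, and that contours be adapted to avoid them. We give a bound for all reversible master equations and then find how much any choice of contour can achieve.

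### 1.1 Isomerisation and reversibility

A master equation on the states $0,\dots,N$ is $\mathbf p'=A\mathbf p$, where $A$ is a *graph Laplacian*: its off-diagonal entries are nonnegative and its columns sum to zero. It is *reversible* if $A_{jk}q_k=A_{kj}q_j$ for some positive probability vector $\mathbf q$.

Our main example is isomerisation $S_1\leftrightarrow S_2$ of $N$ molecules with unit rate constants. State $j$ has $j$ molecules of $S_1$. In the notation of [10], the nonzero entries of the matrix are
$$A^{[0]}_{j-1,j}=j,\qquad A^{[0]}_{j,j}=-N,\qquad A^{[0]}_{j+1,j}=N-j .$$
Its eigenvalues are $0,-2,\dots,-2N$. It is reversible, and the smallest entry of $\mathbf q$ is $q_{\min}=2^{-N}$.

For $\Lambda>0$, let $\mathcal R(\Lambda)$ be the class of reversible graph Laplacians, of any size $N+1$, with
$$\min\{2N,\ \log(1/q_{\min})\}\le\Lambda .$$
The class is closed under $A\mapsto tA$ for $t>0$, so time can be absorbed into the matrix.

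Throughout, $\|\cdot\|$ is the 1-norm, which is the natural norm for probability vectors. We write $\mathbf e_j$ for the coordinate vectors, and
$$0<\epsilon\le\tfrac13,\qquad \ell=\log(1/\epsilon).$$

### 1.2 Counting the poles

The *degree* of a rational function is its number of poles, counted with multiplicity and including infinity. Let $\nu_N(\epsilon)$ be the least degree of a rational function $r$ such that $\|r(A)-e^A\|\le\epsilon$ for every reversible graph Laplacian on at most $N+1$ states. We prove three results.

- An explicit rational function of degree at most $63\max\{\sqrt{\Lambda\ell},\ell\}$ has error at most $\epsilon$ on all of $\mathcal R(\Lambda)$ (Theorem 2).
- For fixed $t>0$, large $N$ and $\ell\le N$, computing the single vector $e^{tA^{[0]}}\mathbf e_0$ to error $\epsilon$ needs degree at least $c(t)\sqrt{N\ell}$. The rational function may be tailored to this matrix and this vector (Theorem 3).
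- If $N\to\infty$ with $\ell/\log N\to\infty$ and $\ell/N\to0$, then (Theorem 4)
$$\nu_N(\epsilon)\sim\frac{\log(1+\sqrt2)}{\pi}\sqrt{2N\ell}.$$

The standard treatment of a reversible matrix is to symmetrise it and apply [4]. This loses a factor $q_{\min}^{-1/2}$ and gives degree $O(\ell+\log(1/q_{\min}))$. For isomerisation that is no better than interpolating at every eigenvalue.

Another treatment uses the field of values. It has been applied to convection–diffusion by in 't Hout and Weideman [9], to Markov chains by Deniskin and Poloni [5], and to sectorial matrices by Xue and Zhang [17]. Closest to our setting, MacNamara, McLean and Burrage [12] bound the field of values of a Fokker–Planck analogue of $A^{[0]}$ by a parabola, and leave the 1-norm and adaptivity for future work. The width of their parabola already suggests $\sqrt N$ nodes for that example. We know of no earlier matching lower bound for arbitrary poles, and of no square-root upper bound that is uniform over all rates and all graphs.

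## 2 Pseudospectra of reversible master equations

### 2.1 Complex time

For $s>0$ the matrix $e^{sA}$ is stochastic, so it has norm one. We estimate $e^{\zeta A}$ at the complex time $\zeta=s(1+i\tau)$, $\tau\in\mathbb R$, in two ways. Let $D=\operatorname{diag}(\mathbf q)$.

The first estimate uses a theorem of Micchelli and Willoughby [14, Theorem 3.2]. *If a symmetric, entrywise nonnegative matrix $B$ has eigenvalues $\beta_0\le\dots\le\beta_N$, then every product $(B-\beta_0I)\cdots(B-\beta_{k-1}I)$ is entrywise nonnegative.* Fill [6] uses this theorem to study hitting times of Markov chains.

Apply it to $D^{-1/2}AD^{1/2}$ plus a large multiple of $I$. If $\lambda_0\le\dots\le\lambda_N$ are the eigenvalues of $A$, we find that $Q_k=\prod_{j<k}(A-\lambda_jI)$ is entrywise nonnegative. Newton interpolation and the Hermite–Genocchi formula give
$$e^{\zeta A}=\sum_{k=0}^N d_k(\zeta)Q_k,\qquad d_k(\zeta)=\zeta^k\int_{\Delta_k}\exp\Big(\zeta\sum_{j\le k}u_j\lambda_j\Big)\,du,$$
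where $\Delta_k$ is the standard simplex. Hence $|d_k(\zeta)|\le(|\zeta|/s)^kd_k(s)$. Each entry of $e^{\zeta A}$ therefore has modulus at most $(1+\tau^2)^{N/2}$ times the same entry of $e^{sA}$, and
$$\|e^{\zeta A}\|\le e^{N\tau^2/2}.$$

The second estimate uses a theorem of Liskevich and Perelmuter [11]; see also [8, Theorem 1]. *A symmetric Markov semigroup is a contraction on $L^p$, $1<p<\infty$, at all times with $|\arg\zeta|\le\arccos|1-2/p|$.*

The matrix $D^{-1}AD=A^\top$ generates such a semigroup on $L^p(\mathbf q)$. For $\tau\ne0$, put $\theta=\arctan|\tau|$ and $2/p=1+\cos\theta$. Then
$$\|e^{\zeta A}\mathbf e_j\|=\|e^{\zeta A^\top}\mathbf e_j/q_j\|_{L^1(\mathbf q)}\le\|\mathbf e_j/q_j\|_{L^p(\mathbf q)}=q_j^{-\sin^2(\theta/2)}\le q_{\min}^{-\tau^2/4}.$$

Finally, for $z=x+iy$ and $\tau\ge0$, we can evaluate $(zI-A)^{-1}=\int e^{-z\zeta}e^{\zeta A}\,d\zeta$ along the ray $\zeta=s(1-i\tau\operatorname{sgn}y)$. On this ray $\operatorname{Re}(z\zeta)=s(x+\tau|y|)$. We have proved the following bound on the pseudospectra.

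**Theorem 1.** *Let $A\in\mathcal R(\Lambda)$, $s>0$ and $\tau\ge0$. Then*
$$\|e^{s(1\pm i\tau)A}\|\le e^{\Lambda\tau^2/4}. \tag{1}$$
*If $z=x+iy$ and $x+\tau|y|>0$, then*
$$\|(zI-A)^{-1}\|\le\frac{\sqrt{1+\tau^2}}{x+\tau|y|}\,e^{\Lambda\tau^2/4}. \tag{2}$$

For example, if $y\neq0$ and $x\ge-|y|/\sqrt\Lambda$, then the choice $\tau=2/\sqrt\Lambda$ bounds the resolvent by $e\sqrt{\Lambda+4}/|y|$.

### 2.2 A vertical contour

Our first approximant is the Euler method of Abate and Whitt [1] for inverting a Laplace transform, with one extra averaging. Put
$$\tau=\min\{1,\sqrt{\ell/\Lambda}\},\qquad J=\lceil10\ell/\tau\rceil,\qquad z_k=\ell+i\pi k .$$
Define weights $c_j$, which sum to one, by
$$P(w)=\sum_jc_jw^j=w^J\Big(\frac{1+w}2\Big)^J\frac{1-w^J}{J(1-w)} .$$
We use them to average truncated trapezoidal sums:
$$r(z)=\frac12\sum_jc_j\sum_{|k|<j}\frac{e^{z_k}}{z_k-z}. \tag{3}$$

**Theorem 2.** *The function (3) has degree at most $63\max\{\sqrt{\Lambda\ell},\ell\}$, and $\|r(A)-e^A\|\le\epsilon$ for every $A\in\mathcal R(\Lambda)$.*

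*Proof.* There are $6J-3\le63\ell/\tau$ poles. Put $w=e^{i\pi(\zeta-1)}$ and $G(\zeta)=e^{\ell(1-\zeta)}e^{\zeta A}$. Then $e^{z_k}(z_kI-A)^{-1}=\int_0^\infty w^{-k}G\,d\zeta$, and summing over $k$ gives
$$r(A)=\frac12\int_0^\infty\Big[\frac{P(w)}{w-1}+\frac{P(1/w)}{1/w-1}\Big]G(\zeta)\,d\zeta .$$

Let $\Gamma$ run straight from $0$ to $(1+i\tau)/2$ and then horizontally to $+\infty$. The bracket is entire in $\zeta$, so we may move the integral to the mirror image of $\Gamma$ in the real axis. We then move the first term alone up to $\Gamma$, crossing its poles at $\zeta=1,3,5,\dots$. This gives
$$r(A)=\sum_{j\ge0}e^{-2j\ell}e^{(1+2j)A}+E+\overline E,\qquad E=\frac12\int_\Gamma\frac{P(w)}{w-1}G(\zeta)\,d\zeta .$$
The term $j=0$ is $e^A$. The other terms of the sum have total norm at most $\frac98\epsilon^2$.

On $\Gamma$ we have $|w|\le1$, and $\|e^{\zeta A}\|\le e^{\ell/4}$ by (1). The sloping piece has length less than one. There $\operatorname{Re}w\le0$, so $|P(w)/(w-1)|\le2^{-J/2}$.

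On the horizontal piece $|w|=\rho:=e^{-\pi\tau/2}$, and
$$\Big|\frac{P(w)}{w-1}\Big|\le\frac{2\rho^J}{J|1-w|^2}.$$
The integral of $|1-w|^{-2}$ over one period, of length two, is $2/(1-\rho^2)$. Therefore
$$2\|E\|\le e^{\ell/4}\Big[e^\ell2^{-J/2}+\frac{4\rho^Je^{\ell/2}}{J(1-\rho^2)(1-e^{-2\ell})}\Big].$$
We have $J\ge10\ell$, $\rho^J\le e^{-5\pi\ell}$ and $J(1-\rho^2)\ge0.95J\tau\ge9$. So $2\|E\|\le\frac32\epsilon^2$, and the total error is at most $3\epsilon^2\le\epsilon$. ∎

## 3 A lower bound for isomerisation

Fix $t>0$ and write $U=e^{tA^{[0]}}$. In this section, constants depend only on $t$.

### 3.1 A property of tridiagonal matrices

Our bound covers more than rational functions. A *tridiagonal scheme of length $n$* is a sequence of operations applied to an input vector. It may form any number of linear combinations of earlier vectors, and multiply them by diagonal matrices. At most $n$ times, it may multiply an earlier vector by a tridiagonal matrix or by the inverse of one. The coefficients and matrices are arbitrary, except that they do not depend on the input. The output is thus $R\mathbf u$ for some matrix $R$.

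A rational function of degree $n$ is a constant times a product of $n$ factors of degree one. Each factor costs one product or one solve, so $r(A^{[0]})$ is the matrix of a scheme of length $n$.

Let $V$ be the space of vectors supported on $\{0,\dots,j_0\}$, and let $V'=\{\mathbf v\in V:v_{j_0}=0\}$. A tridiagonal matrix $B$ maps $V'$ into $V$. If $B$ is invertible, then $BV'$ is a hyperplane of $V$ that $B^{-1}$ maps into $V$. One linear condition on the input at each costly step therefore keeps all intermediate vectors in $V$. Hence
$$R\text{ maps a subspace of }V\text{ of codimension at most }n\text{ into }V. \tag{4}$$
This is the familiar fact that rational functions of tridiagonal matrices have off-diagonal blocks of low rank. It is used in [13] to obtain upper bounds.

### 3.2 Telling initial states apart

By time $t$, each molecule is in the other isomeric form with probability $\kappa=(1-e^{-2t})/2$, independently of the rest. So $U\mathbf e_j$ is the law of a sum $X_j$ of $N$ independent Bernoulli variables. Its mean is $m_j=N\kappa+e^{-2t}j$, and its variance is at most $N/4$.

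**Lemma 1.** *Let $h\ge1$ be an integer, and let $\mathbf u$ be supported on multiples of $h$. Then*
$$\|\mathbf u\|\le Ce^{CN/h^2}\|U\mathbf u\|. \tag{5}$$
*If $h\ge2e^{2t}\sqrt N$, then also $\|\mathbf u\|\le2\|U\mathbf u\|$.*

*Proof.* We begin with the second claim. As $j$ runs over multiples of $h$, the intervals $|k-m_j|<\sqrt N$ are disjoint. By Chebyshev's inequality, $X_j$ lies in its own interval with probability at least $3/4$. Thus $\|U\mathbf u\|\ge(\frac34-\frac14)\|\mathbf u\|$.

For (5) we construct dual functions. The characteristic function of $X_j$ is
$$\phi_j(\xi)=\big(\kappa+(1-\kappa)e^{i\xi}\big)^j\big(1-\kappa+\kappa e^{i\xi}\big)^{N-j}.$$
The two bases have the same modulus, which is at least $e^{-2t}$. Hence $\phi_j=\phi_0e^{ij\vartheta}$, where $\vartheta$ is smooth and real, $\vartheta(0)=0$, and
$$\vartheta'(\xi)=e^{-2t}\,|1-\kappa+\kappa e^{i\xi}|^{-2}\in[e^{-2t},e^{2t}].$$

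Fix a smooth function $\chi$, supported in $[-2\pi,2\pi]$, with $\sum_{l\in\mathbb Z}\chi(x+2\pi l)=1$. Define
$$\psi_j(k)=\frac h{2\pi}\int_{\mathbb R}\chi(h\vartheta(\xi))\,\vartheta'(\xi)\,\frac{e^{ik\xi}}{\phi_j(\xi)}\,d\xi .$$
If $j$ and $j'$ are multiples of $h$, the substitution $x=h\vartheta(\xi)$ gives
$$\mathbb E\,\psi_j(X_{j'})=\frac1{2\pi}\int_{\mathbb R}\chi(x)e^{i(j'-j)x/h}\,dx=\delta_{jj'} .$$
So $u_j=\sum_k\psi_j(k)(U\mathbf u)_k$ for every multiple $j$ of $h$.

To bound $\psi_j$, put $b_j(\xi)=im_j\xi-\log\phi_j(\xi)$, using the continuous logarithm. Then $b_j(0)=b_j'(0)=0$ and $|b_j''|\le CN$. The integrand is supported in $|\xi|\le C/h$, and there $|b_j^{(d)}|\le CNh^{d-2}$ for $d=0,1,2$. The $d$th derivative of $\chi(h\vartheta)\vartheta'e^{b_j}$ is therefore bounded by $Ch^de^{CN/h^2}$. Estimating the integral directly, and also after two integrations by parts, we obtain
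$$|\psi_j(k)|\le\frac{Ce^{CN/h^2}}{1+(k-m_j)^2/h^2}.$$
For multiples $j$ of $h$, the means $m_j$ are spaced $e^{-2t}h$ apart. So $\sum_j|\psi_j(k)|\le Ce^{CN/h^2}$ for every $k$, and (5) follows. ∎

### 3.3 The number of solves

**Theorem 3.** *For every $t>0$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $e^{-N}\le\epsilon\le1/3$. Then $n\ge c\sqrt{N\ell}$ in each of these cases:*

*(a) a tridiagonal scheme of length $n$ has a matrix $R$ with $\|R-e^{tA^{[0]}}\|\le\epsilon$;*

*(b) a rational function $r$ of degree $n$, finite on the spectrum of $A^{[0]}$, satisfies $\|r(A^{[0]})\mathbf e_0-e^{tA^{[0]}}\mathbf e_0\|\le\epsilon$.*

*Proof.* (a) Take $j_0=\lfloor N\kappa/2\rfloor$. Hoeffding's inequality gives $\Pr(X_j\le j_0)\le e^{-N\kappa^2/2}$ for every $j$.

Suppose that $n\le N\kappa/(2h)$ for an integer $h\ge1$. Then $[0,j_0]$ contains more than $n$ multiples of $h$. By (4), some $\mathbf u\ne0$ supported on them has $R\mathbf u\in V$. Treating the states above $j_0$ and the remaining states separately, and using $\ell\le N$, we get
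$$\|U\mathbf u\|\le\big(\epsilon+e^{-N\kappa^2/2}\big)\|\mathbf u\|\le2e^{-\kappa^2\ell/2}\|\mathbf u\| . \tag{6}$$

Take $h=\lceil2\kappa^{-1}\sqrt{CN/\ell}\,\rceil$, with $C$ as in (5). Then (5) and (6) give $1\le2Ce^{-\kappa^2\ell/4}$. This is false when $\ell$ exceeds a constant $\ell_0$.

If $\ell\le\ell_0$, take $h=\lceil2e^{2t}\sqrt N\rceil$ instead. For large $N$ we have $\epsilon+e^{-N\kappa^2/2}<1/2$, so (6) contradicts the second part of Lemma 1.

In both cases, $n>N\kappa/(2h)$ for some $h=O(\sqrt{N/\ell})$. This proves (a).

(b) It suffices to show that $\|f(A^{[0]})\|=\|f(A^{[0]})\mathbf e_0\|$ for every function $f$ on the spectrum. Let $\hat A$ be the graph Laplacian of $N$ labelled molecules, on $\{0,1\}^N$. It has the same eigenvalues as $A^{[0]}$, apart from multiplicity. Let $\Sigma$ sum a vector over the configurations with a given number of ones, so that $\Sigma f(\hat A)=f(A^{[0]})\Sigma$.

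The matrix $f(\hat A)$ is a convolution on $\mathbb Z_2^N$, so all its columns have the same norm. Its column at the zero configuration depends only on the number of ones, so $\Sigma$ preserves the norm of that column. Since $\Sigma$ does not increase the norm of any column, the claim follows. ∎

Part (b) covers adaptive methods. However a contour or rational Krylov method chooses its poles and weights, its output is $r(A^{[0]})\mathbf e_0$ for some rational function $r$.

Theorems 2 and 3 determine $\nu_N$ up to absolute constants:
$$\nu_N(\epsilon)\asymp\sqrt{N\ell}+\ell\qquad(N\ge1,\ \epsilon\le1/3).$$
Indeed, take $t=1$ in Theorem 3. In the cases that it leaves out, $\sqrt{N\ell}=O(\ell)$. Every negative number is an eigenvalue of a reversible two-state chain, so $r$ must approximate $e^z$ on the whole negative axis. Applying [7] to the real part of $r$ gives $\nu_N(\epsilon)\ge c\ell$.

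Since isomerisation has $q_{\min}=2^{-N}$, the dependence on $q_{\min}$ in Theorem 2 also has the right order.

## 4 The best constant

**Theorem 4.** *Let $N\to\infty$, with $\ell/\log N\to\infty$ and $\ell/N\to0$. Then*
$$\nu_N(\epsilon)=(1+o(1))\,\frac{\log(1+\sqrt2)}\pi\sqrt{2N\ell}.$$
*The upper bound holds on the whole class $\mathcal R(\Lambda)$, with $\Lambda$ in place of $2N$.*

We prove the upper bound in Section 4.1 and the lower bound in Section 4.2.

### 4.1 Bending the contour

We split the contour integral into horizontal bands. Each band receives its own trapezoidal rule, with its own abscissa and step.

Put $K=\sqrt{\Lambda\ell}$, so that $\ell=o(K)$ and $K=e^{o(\ell)}$. Write
$$z=\ell X+iKY,\qquad F(z)=e^z(zI-A)^{-1}.$$
Fix $0<\delta\le1/10$. Let $\mathcal D$ be the part of the rectangle $|X|\le1+2/\delta$, $|Y|\le2$ on which $\operatorname{Re}z\ge1$ or $|Y|\ge1/2$. It is simply connected and avoids the spectrum. Taking $\tau=0$ and $\tau=(|x|+1)/|y|$ in (2), we find that on $\mathcal D$, uniformly for $A\in\mathcal R(\Lambda)$,
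$$\|F\|\le e^{\ell X}\quad(\operatorname{Re}z\ge1),\qquad \|F\|\le C\exp\Big[\ell\Big(X+\frac{X^2}{4Y^2}\Big)\Big]\quad(|Y|\ge\tfrac12). \tag{7}$$

We have $e^A=(2\pi i)^{-1}\int F\,dz$. For the contour, take the two rays $\rho(-2\ell\pm2iK)$, $\rho\ge1$, joined by a path in $\mathcal D$. By (2) with $\tau=(2\ell+1)/(2K)$, the rays contribute $O(Ke^{-7\ell/4})$. We discard them.

*Windows.* For an interval $\mathcal I\subset\mathbb R$, define the entire function
$$W_{\mathcal I}(z)=\frac1{\sqrt{\pi K}}\int_{K\mathcal I}e^{-(k+iz)^2/K}\,dk .$$
These functions sum to one over any finite partition of $\mathbb R$ into intervals. On $\mathcal D$ we have $|W_{\mathcal I}|\le e^{x^2/K}=e^{o(\ell)}$. Where $\operatorname{dist}(Y,\mathcal I)\ge\delta$, there is a further factor $e^{-\delta^2K}$. So in that part of $\mathcal D$ the product $W_{\mathcal I}F$ is $O(e^{-cK})$, which is negligible.

Fix $1/\sqrt2=Y_0<Y_1<\dots<Y_m=1$. Partition $\mathbb R$ into the central band $[-Y_0,Y_0]$, the outer bands $\pm[Y_b,Y_{b+1}]$ and the tails $\pm[1,\infty)$. For each band $\mathcal I$, Cauchy's theorem moves the integral of $W_{\mathcal I}F$ to any vertical segment in $\mathcal D$ that crosses the $\delta$-neighbourhood of the band. The connecting paths can be kept outside that neighbourhood, with length $O(K)$, so they are negligible.

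For the tails we use the segments $X=-2$, $1-\delta\le|Y|\le2$ in the same way. By (7) they contribute at most $e^{-(1-3\delta-o(1))\ell}$, and we discard them too.

*Quadrature.* We use the standard error formula for the trapezoidal rule [15]. Let $G$ be analytic on a rectangle that is crossed by the line $\operatorname{Re}z=x_0$. Suppose that its horizontal sides lie midway between the nodes $z_j=x_0+2\pi ij/T$. The residue theorem for $G/(e^{T(z-x_0)}-1)$ gives
$$\Big\|\frac1T\sum_jG(z_j)-\frac1{2\pi i}\int_{\operatorname{Re}z=x_0}G\,dz\Big\|\le\frac1{2\pi}\oint\frac{\|G(z)\|\,|dz|}{|e^{\pm T(z-x_0)}-1|}.$$
On the left, the sum and integral are restricted to the rectangle. On the right, the sign is that of $\operatorname{Re}z-x_0$.

We take $G=W_{\mathcal I}F$ and place the horizontal sides just outside the $\delta$-neighbourhood of the band. The denominator is at least one there, so these sides are negligible. A vertical side at distance $d$ from the nodes contributes at most $e^{-Td+o(\ell)}\max\|F\|$.

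For the central band, take $T=1+\delta$ and nodes on $X=1$. Put the sides at $\operatorname{Re}z=1$ and $X=1+2/\delta$. By (7), each side contributes at most $e^{-\ell+o(\ell)}$.

For the bands $\pm[Y_b,Y_{b+1}]$, put $\sigma=Y_b-\delta$. Take $T=T_b=\sqrt{\sigma^{-2}-1}$, nodes on $X=-2\sigma^2$, and sides at $X=-2\sigma^2(1\pm T)$. On either side,
$$X+\frac{X^2}{4\sigma^2}-\frac{Td}\ell=\sigma^2(T^2-1)-2\sigma^2T^2=-1 .$$
So these sides also contribute at most $e^{-\ell+o(\ell)}$.

*The count.* The sum of all these rules is $r(A)$ for a rational function $r$ that does not depend on $A$. Its degree is at most
$$\frac K\pi\Big[(1+\delta)(Y_0+\delta)+\sum_{b<m}T_b\,(Y_{b+1}-Y_b+2\delta)\Big]+O(1),$$
and its error is at most $e^{-(1-3\delta-o(1))\ell}$. Running the construction with $\ell/(1-4\delta)$ in place of $\ell$ makes the error at most $\epsilon$ eventually.

Let $\delta\to0$ and then refine the partition. The bracket tends to
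$$\frac1{\sqrt2}+\int_{1/\sqrt2}^1\frac{\sqrt{1-Y^2}}Y\,dY=\log(1+\sqrt2).$$
This proves the upper bound.

### 4.2 Chains with two birth rates

Suppose that $r$ has degree $n$, and error at most $\epsilon$ for all reversible chains on at most $N+1$ states. Two-state chains show that $r$ is bounded on $(-\infty,0]$, and hence finite at infinity.

We build from $r$ a kernel of rank at most $n$ and compare it with the kernel built from the exponential. This follows the pattern of Hankel-operator bounds in rational approximation [2]. The test chains are made of Erlang delays, which are the least variable delays with a given number of states [3].

Put $M=\lfloor N/2\rfloor$. For $a,b>0$, let $B$ be the pure birth chain on $0,\dots,2M$ whose first $M$ rates are $M/a$ and whose last $M$ rates are $M/b$. Adding small death rates makes it reversible, so $\|r(B)-e^B\|\le\epsilon$ by continuity. The $(2M-1,0)$ entry of $f(B)$ is $(b/M)H_f(a,b)$, where
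$$H_f(a,b)=\frac1{2\pi i}\oint\frac{f(z)\,dz}{(1+az/M)^M(1+bz/M)^M}.$$
The contour encloses $-M/a$ and $-M/b$, but no pole of $f$. By symmetry in $a$ and $b$,
$$|H_r(a,b)-H_{\exp}(a,b)|\le\frac{M\epsilon}{\max(a,b)}. \tag{8}$$

The kernel $H_r$ is minus the sum of the residues at the poles of $r$. By Leibniz's rule, a pole of order $k$ contributes a kernel of rank at most $k$. Thus *$H_r$ has rank at most $n$.*

For the exponential, inversion of the Laplace transform gives
$$H_{\exp}(a,b)=\int_0^1g_a(x)g_b(1-x)\,dx,$$
where
$$g_a(x)=\frac1a\,g\Big(\frac xa\Big),\qquad g(x)=\frac{M^Mx^{M-1}e^{-Mx}}{\Gamma(M)}.$$

Define $S\varphi=\int_0^\infty\varphi(a)g_a\,da$, and write $\|\cdot\|_2$ for the norm of $L^2(0,\infty)$. The operator $S$ is bounded on this space by Minkowski's inequality. The kernel $1/\max(a,b)$ has operator norm at most $4$ by Hardy's inequality. So (8) implies
$$\Big|\iint\varphi(a)H_r(a,b)\psi(b)\,da\,db-\int_0^1S\varphi(x)\,S\psi(1-x)\,dx\Big|\le4M\epsilon\,\|\varphi\|_2\|\psi\|_2 . \tag{9}$$

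We will choose $S\varphi$ and $S\psi$ to be almost Gaussian. The next lemma shows that this costs little when the Gaussian is slightly wider than $g_a$.

**Lemma 2.** *Fix $0<\eta<1$. There are $c,C>0$ such that the following holds for large $M$. Let $\Phi(x)=e^{-(x-a)^2/(2s^2)}$, where $a>0$ and $(1+\eta)a^2/M\le s^2\le1$. Then some $\varphi$ satisfies $\|\varphi\|_2\le C\sqrt M$ and $\|S\varphi-\Phi\|_2\le e^{-cM}$.*

*Proof.* We use the Mellin transform $\hat\varphi(\xi)=\int_0^\infty\varphi(x)x^{-1/2-i\xi}\,dx$. It is a multiple of a unitary map onto $L^2(\mathbb R)$. We have $\widehat{S\varphi}=\hat g\,\hat\varphi$, with
$$\hat g(\xi)=M^{1/2+i\xi}\,\Gamma(M-\tfrac12-i\xi)/\Gamma(M).$$
Jensen's inequality gives $\hat g(0)\ge1$. The product formula for the gamma function then gives
$$|\hat g(\xi)|^2\ge\prod_{j\ge0}\Big(1+\frac{\xi^2}{(M-\frac12+j)^2}\Big)^{-1}\ge e^{-\xi^2/(M-1)} .$$

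Define $\theta_0\in(0,\pi/4)$ by $\cos2\theta_0=(1+\eta/2)/(1+\eta)$. For $0\le\theta\le\theta_0$, completing the square shows that
$$|\Phi(xe^{\pm i\theta})|=\exp\Big[\frac{a^2\sin^2\theta}{2s^2\cos2\theta}-\frac{\cos2\theta}{2s^2}\Big(x-\frac{a\cos\theta}{\cos2\theta}\Big)^2\Big].$$
Rotate the ray of integration in $\hat\Phi(\xi)$ through the angle $-\theta\operatorname{sgn}\xi$. This yields
$$|\hat\Phi(\xi)|\le C\exp\Big(-\theta|\xi|+\frac{M\theta^2}{2+\eta}\Big).$$

For $|\xi|\le\theta_0M$, take $\theta=|\xi|/M$. Since $(1+\eta)/(2+\eta)>1/2$, we obtain $|\hat\Phi/\hat g|\le C$ for large $M$. For $|\xi|>\theta_0M$, take $\theta=\theta_0$, which gives $|\hat\Phi|\le Ce^{-\theta_0|\xi|/2}$. It now suffices to let $\hat\varphi$ equal $\hat\Phi/\hat g$ on $|\xi|\le\theta_0M$ and zero elsewhere. ∎

Fix $\eta$, and fix finitely many disjoint closed intervals $[a_-,a_+]\subset(0,1)$. Constants may now depend on these choices. For each interval put
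$$s^2=\frac{(1+\eta)a_+^2}M,\qquad\tilde s^2=\frac{(1+\eta)(1-a_-)^2}M,\qquad v=s^2+\tilde s^2,\qquad h=\pi\sqrt{\frac v{2(1-\eta)\ell}} .$$
Fill the interval with points $a_j$ at spacing $h$. It then contains at least $(a_+-a_-)/h$ points. The total number of points is $O(\sqrt{M\ell})$, which is eventually less than $M$.

To each point attach the two Gaussians
$$\Phi_j(x)=e^{-(x-a_j)^2/(2s^2)},\qquad \Psi_j(x)=e^{-(x-1+a_j)^2/(2\tilde s^2)}.$$
Let $\varphi_j$ and $\psi_j$ be the corresponding functions from Lemma 2, and form the matrix
$$\mathbf H_{jk}=\iint\varphi_j(a)H_r(a,b)\psi_k(b)\,da\,db .$$
Its rank is at most $n$. This is immediate for test functions of compact support, and it follows in general by approximation in $L^2$.

By (9) and Lemma 2, and because $e^{-cM}\le\epsilon$ eventually,
$$\mathbf H_{jk}=\int_0^1\Phi_j(x)\Psi_k(1-x)\,dx+O(M^2\epsilon).$$
If $a_j$ and $a_k$ lie in different intervals, this integral is $O(e^{-cM})$. If they lie in the same interval, it equals
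$$\sqrt{2\pi}\,\frac{s\tilde s}{\sqrt v}\,e^{-(a_j-a_k)^2/(2v)}+O(e^{-cM}).$$
So $\mathbf H$ is within $O(M^3\epsilon)$, in the spectral norm, of a block diagonal matrix with symmetric Toeplitz blocks.

By Poisson summation, the symbol of such a block at $|\omega|\le\pi$ is
$$\frac{2\pi s\tilde s}h\sum_{l\in\mathbb Z}e^{-v(\omega+2\pi l)^2/(2h^2)}\ge\frac{2\pi s\tilde s}h\,\epsilon^{1-\eta}\ge\frac{c\,\epsilon^{1-\eta}}M .$$
The eigenvalues of the block obey the same lower bound. Since $\ell/\log N\to\infty$, we have $M^4\epsilon^\eta\to0$, so $\mathbf H$ is eventually nonsingular. Hence $n$ is at least the number of points:
$$n\ge\frac1\pi\sqrt{\frac{1-\eta}{1+\eta}\,2M\ell}\ \sum_{[a_-,a_+]}\frac{a_+-a_-}{\sqrt{a_+^2+(1-a_-)^2}} .$$

A suitable choice of intervals brings the sum arbitrarily close to
$$\int_0^1\frac{da}{\sqrt{a^2+(1-a)^2}}=\sqrt2\,\log(1+\sqrt2).$$
Since $\eta$ is arbitrary and $2M\sim N$, this completes the proof of Theorem 4. ∎

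## 5 Discussion

### 5.1 What a curved contour saves

If the central band in Section 4.1 is taken to be all of $[-1,1]$, every node lies on one vertical line. The degree is then $(1+o(1))\sqrt{\Lambda\ell}/\pi$. In the regime of Theorem 4, the best placement of poles for the whole class improves on this by the factor $\log(1+\sqrt2)=0.881\ldots$, a saving of about twelve per cent.

### 5.2 Time-varying rates

Iserles and MacNamara [10] consider the rates $1\pm f(t)$ with $|f|\le1$. They show that every Magnus term is a linear combination of two fixed tridiagonal matrices. A Magnus integrator for this problem, with its exponentials replaced by rational functions, is therefore a tridiagonal scheme.

For fixed $t$ and large $N$, every tridiagonal scheme needs length at least $c(t)\sqrt N$ to reach error $1/3$ in the solution matrix, whatever $f$ is. Indeed, the molecules are still independent, and the two probabilities of changing form sum to $1-e^{-2t}$. After relabelling the isomers if necessary, the means $m_j$ are at least $N\kappa$ and have spacing $e^{-2t}$. The Chebyshev and Hoeffding steps of Section 3 then apply unchanged.

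### 5.3 Irreversible chains

Theorem 2 fails without reversibility, even when the stationary distribution is uniform. Consider a directed cycle on $N+1\ge3$ states. As its rate varies, one eigenvalue traces the ray
$$z=y\big(i-\tan(\pi/(N+1))\big),\qquad y>0.$$
At the points $y=j\pi$ with $y<\ell\cot(\pi/(N+1))$, the value $e^z$ is real, alternates in sign and exceeds $\epsilon$ in modulus. The real part of a rational function of degree $n$ changes sign at most $2n$ times on the ray. So a single rational function that serves all these cycles has degree at least $cN\ell$ for large $N$.

### 5.4 Questions that remain

The constant in Theorem 4 is proved optimal for one rational function serving all reversible chains of a given size. We have not determined the best constant for $A^{[0]}$ alone, or for the class defined by $q_{\min}$ alone. The lower bounds count poles and tridiagonal operations, so they do not restrict algorithms of other kinds, such as those based on fast transforms. All our results assume exact arithmetic. The largest weights in (3) have size about $1/\epsilon$, and it would be useful to know how many extra poles are needed to keep the weights small.

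## 6 Conclusions

At a fixed time and accuracy, the number of linear solves that rational methods need for isomerisation grows like the square root of the number of molecules. No adaptive choice of contour avoids this growth. Up to a constant factor, isomerisation is also the worst reversible example of its size, because a fixed rule on a vertical line handles every other one at the same order of cost.
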